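# Beyond 1 − 1/e in Community Sensing with Bounded Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Community sensing systems protect sensor owners by making the location returned by a query random. Such selection noise is known to preserve the 1 − 1/e guarantee for submodular utilities. We show that noise which hides the owners also removes the 1 − 1/e barrier. Suppose that queries return independent locations from known distributions, and that one location raises the probability of any of the $n$ owners, from a uniform prior, by a factor of at most $M$. For every nondecreasing submodular utility with values in $[0,1]$, we select distinct owners achieving a $1-\delta$ fraction of the optimum, up to a small additive sampling error, in time $n^{O(M/\delta^3)}$ times a polynomial. When queries may be repeated, we obtain the same guarantee against the optimal *adaptive* policy, again with an exponent linear in $M$. This dependence is tight in the value oracle model: beating 1 − 1/e by a constant requires $n^{\Omega(M)}$ evaluations. The adaptive result extends to Gaussian variance reduction without submodularity, with an exponent that also depends on the smallest eigenvalue of the correlation matrix.

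## 1. Introduction

A traffic service that polls private cars cannot choose where its measurements are taken. It chooses a car or a region, and receives a reading from a random road segment. Krause, Horvitz, Kansal and Zhao [15] call this *selection noise*, and propose adding it deliberately to protect the drivers. Their main lemma shows that the expected utility remains submodular, so that greedy selection retains a 1 − 1/e fraction of the optimum. The same ratio was later obtained against adaptive policies [2, 10]. It cannot be improved with polynomially many evaluations of the utility [19].

The hard instances, however, offer no privacy at all, since every location identifies its owner. We ask whether the problem stays hard when the noise succeeds in hiding the owners.

It does not. We measure what a report reveals by its *exposure* $M$, the largest factor by which a location can raise the probability of an owner. Assuming independent reports and utilities in $[0,1]$, and up to an additive sampling error, our contributions are:

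- An approximation scheme for selecting distinct owners under a nondecreasing submodular utility, polynomial for every fixed $M$ (Theorem 3.4).
- An approximation scheme for the optimal adaptive policy when queries may be repeated. For arbitrary nondecreasing utilities and fixed $M$, it runs in quasi-polynomial time with a slightly larger expected budget (Theorem 4.4).
- A value oracle lower bound of $n^{\Omega(M)}$ for beating 1 − 1/e, which matches both submodular schemes at fixed accuracy (Theorem 5.1).
- An application of the adaptive scheme to the Gaussian objective of [15], without the assumption of suppressor-freeness (Corollary 6.2).

## 2. Sensing with Bounded Exposure

### 2.1. Formalization

**Utility.** Let $V$ be a finite set of locations. The utility $R:2^V\to[0,1]$ is nondecreasing, satisfies $R(\emptyset)=0$, and is given by a value oracle.

**Availability.** Let $W$ be a set of $n\ge2$ possible observations. We call them *owners*, although an observation may also be a region. Each owner $w$ has a known distribution $P_w$ on $V$. A query to $w$ reports a location drawn from $P_w$, independently of all other queries.

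**Exposure.** Let $\mu=\frac1n\sum_wP_w$, and discard locations with $\mu(s)=0$. The exposure is
$$M=\max_{w,s}\frac{P_w(s)}{\mu(s)}\in[1,n].$$
If a uniformly random owner reports a location, then no owner has posterior probability above $M/n$. Owners at distinct known locations have $M=n$. If reports satisfy the local differential privacy condition $P_w\le e^{\epsilon_0}P_{w'}$ for all $w,w'$, then $M\le e^{\epsilon_0}$. Such bounds on posteriors are standard measures of privacy [8, 22].

### 2.2. Problem Specification

In the *static* problem, we choose $B\subseteq W$ and query each member once. Its value is $F(B)=\mathbb E[R(A)]$, where $A$ is the set of reported locations. The feasible sets form a matroid of rank $k$ whose polytope $\mathcal P$ contains the uniform vector $\frac kn\mathbf 1$. This covers the constraint $|B|\le k$, and also the per-user query limits of [15] when all users offer equally many observations. We write $F^*$ for the optimum.

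In the *adaptive* problem, a policy makes at most $k$ queries, each depending on the locations reported so far. Queries may be repeated, as in the spatial obfuscation model of [15]. We write $\mathrm{OPT}(k)$ for the largest value of $\mathbb E[R(A)]$.

Arithmetic, random draws and oracle calls have unit cost.

### 2.3. Two Tools

**Losing locations.** Let $R$ be submodular, order a set $A$, and let $q_s\ge0$ be the marginal value of $s\in A$ given its predecessors. Write $q(A')=\sum_{s\in A'}q_s$. Then $q(A)=R(A)$, and $R(A')\ge q(A')$ for every $A'\subseteq A$. Hence, if a random set $A'$ contains each element of $A$ with probability at least $p$, with arbitrary correlations, then
$$\mathbb E[R(A')]\ge p\,R(A).\tag{2.1}$$

**A Poisson representation.** Give each location $s$ an independent rate-one Poisson process $N_s$ on $(0,\infty)$. For $\nu\in\mathbb R_+^V$, let $\Pi(\nu)$ be the set of $s$ for which $N_s$ has a point in $(0,\nu(s)]$, and put
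$$G(\nu)=\mathbb E[R(\Pi(\nu))].$$
For $x\in\mathbb R_+^W$, let $\nu_x=\sum_wx_wP_w$. Querying each $w$ an independent Poisson$(x_w)$ number of times produces independent Poisson$(\nu_x(s))$ numbers of reports at the locations $s$. We call these *reports of intensity* $\nu_x$. For submodular $R$, thinning and (2.1) give
$$G(p\nu)\ge p\,G(\nu),\qquad 0\le p\le1.\tag{2.2}$$

Any policy can be run on the processes $N_s$ by the soft local time construction of Popov and Teixeira [20]. Maintain a *level* $\Lambda_\tau\in\mathbb R_+^V$ in continuous time, starting from $\Lambda_0=0$. While a query to $w$ is pending, the level grows with velocity $P_w$. When a coordinate $\Lambda_\tau(s)$ reaches a new point of $N_s$, the query is answered with $s$ and the next query begins.

**Lemma 2.1** (cf. [20]). *The queries and answers have the same law as in an ordinary run of the policy. The waiting times $\xi_1,\xi_2,\dots$ are independent standard exponentials, independent of the queries and answers.*

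*Proof.* When a query to $w$ begins, the gaps $e_s$ between the level and the next points are, given the past, independent standard exponentials. The times $e_s/P_w(s)$ have rates $P_w(s)$, which sum to one. Their minimum is therefore a standard exponential, independent of the minimizing location, which has law $P_w$. The policy never sees the waiting times, so the joint law factorizes. ∎

Bounded exposure imposes a speed limit: whatever the policy does, the level grows no faster than $M\mu$.

## 3. Optimizing Static Selection

In this section $R$ is submodular. A small sample from the optimal set predicts the intensity $\hat\nu$ of its reports, and all small samples can be enumerated. We must then find *distinct* owners who reproduce $\hat\nu$ at the locations that matter. The prediction may be poor at some locations, and we do not know which.

We weight the locations by their Aumann–Shapley prices [3]. Define
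$$g_\nu=\int_0^1\nabla G(\tau\nu)\,d\tau,\qquad H_{\hat\nu}(\nu)=\langle g_{\hat\nu},\,\nu\wedge\hat\nu\rangle,$$
where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. We have
$$\partial_sG(\nu)=\mathbb E\big[R(\Pi(\nu)\cup\{s\})-R(\Pi(\nu))\big].\tag{3.1}$$
Thus $g_\nu$ is nonnegative and coordinatewise nonincreasing in $\nu$. Integrating along the ray gives $\langle g_\nu,\nu\rangle=G(\nu)$. Maximizing $H_{\hat\nu}(\nu_x)$ over $x\in\mathcal P$ is a linear program, solvable in polynomial time.

**Algorithm 3.1.** *Let $t=\lceil M/\delta^3\rceil$. If $k\le t$, estimate $F$ on every feasible set of size $k$ and return the best. Otherwise, for each $(w_1,\dots,w_t)\in W^t$, set*
$$\hat\nu=\frac{k}{1+\delta}\Big(\frac1t\sum_{i=1}^tP_{w_i}+\delta\mu\Big)$$
*and maximize $H_{\hat\nu}(\nu_x)$ over $x\in\mathcal P$. Apply randomized pipage rounding to the solution $x$ with the largest objective value.*

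**Performance Guarantee.** We first show that the Poisson relaxation loses little.

**Lemma 3.2.** *Let $B$ be feasible with $|B|=k\ge t$. Put $\rho=\frac1k\sum_{w\in B}P_w$ and $\nu=k(\rho+\delta\mu)/(1+\delta)$. Then $\nu=\nu_x$ for some $x\in\mathcal P$, and $G(\nu)\ge(1-3\delta)F(B)$.*

*Proof.* Take $x=(\mathbf 1_B+\delta\frac kn\mathbf 1)/(1+\delta)$, a convex combination of two points of $\mathcal P$.

Query $B$ as in Lemma 2.1. The final level $\Lambda=\sum_{w\in B}\xi_wP_w$ is independent of the reported set $A$. Its coordinate $\Lambda(s)$ has mean $k\rho(s)$ and variance
$$\sum_{w\in B}P_w(s)^2\le kM\mu(s)\rho(s).$$
The vector $\nu'=(1+\delta)^2\nu$ exceeds $k\rho$ by at least $\delta k(\rho+\mu)$. Since $(\rho+\mu)^2\ge4\rho\mu$, Chebyshev's inequality gives
$$\Pr[\Lambda(s)>\nu'(s)]\le\frac{M}{4\delta^2k}\le\delta.$$
Every $s\in A$ with $\Lambda(s)\le\nu'(s)$ belongs to $\Pi(\nu')$. Conditioning on $A$ and using (2.1), we get $G(\nu')\ge(1-\delta)F(B)$. Now apply (2.2) with $p=(1+\delta)^{-2}$. ∎

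The next lemma is the key step. The linear program uses prices computed at the guess $\hat\nu$, but its error is controlled by the prices at the true intensity $\nu$, which do not depend on the guess.

**Lemma 3.3.** *For all $\nu,\hat\nu\in\mathbb R_+^V$,*
$$G(\nu)-\langle g_\nu,|\nu-\hat\nu|\rangle\;\le\;H_{\hat\nu}(\nu)\;\le\;G(\nu).$$

*Proof.* Since $g_{\hat\nu}\le g_{\nu\wedge\hat\nu}$, we have $H_{\hat\nu}(\nu)\le G(\nu\wedge\hat\nu)\le G(\nu)$.

For the lower bound, put $u=\nu\vee\hat\nu$. Then $\nu\wedge\hat\nu=u-|\nu-\hat\nu|$, and $g_u$ is at most both $g_{\hat\nu}$ and $g_\nu$. Therefore
$$H_{\hat\nu}(\nu)\ge\langle g_u,\nu\wedge\hat\nu\rangle=G(u)-\langle g_u,|\nu-\hat\nu|\rangle\ge G(\nu)-\langle g_\nu,|\nu-\hat\nu|\rangle.\qquad∎$$

**Theorem 3.4.** *Consider the static problem with exposure $M$ and a nondecreasing submodular utility. For $\delta,\varepsilon\in(0,1)$, run Algorithm 3.1 with parameter $\delta/4$ and sampled prices.*

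**Accuracy:** *The output is a feasible set $B$ with $\mathbb E[F(B)]\ge(1-\delta)F^*-\varepsilon$.*

**Computation Load:** *The running time is $n^{O(M/\delta^3)}\,\mathrm{poly}(|V|,1/\varepsilon)$.*

*Proof.* We show that parameter $\delta$ gives ratio $1-4\delta$. The case $k\le t$ follows from Hoeffding's inequality. Suppose that $k>t$, and for now that the prices are exact.

Apply Lemma 3.2 to an optimal set of size $k$, and draw $w_1,\dots,w_t$ from this set independently and uniformly. The average $\frac1t\sum_iP_{w_i}(s)$ has mean $\rho(s)$ and variance at most
$$\frac{M\mu(s)\rho(s)}t\le\delta^3\mu(s)\rho(s)\le\delta^2\big(\rho(s)+\delta\mu(s)\big)^2.$$
Hence $\mathbb E|\hat\nu(s)-\nu(s)|\le\delta\nu(s)$ for every $s$. By Lemma 3.3,
$$\mathbb E[H_{\hat\nu}(\nu)]\ge(1-\delta)G(\nu)\ge(1-4\delta)F^*.$$
Some tuple therefore gives a linear program with at least this value. By the upper bound in Lemma 3.3, the chosen $x$ satisfies $G(\nu_x)\ge(1-4\delta)F^*$.

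Let $\tilde F(x)$ be the expected utility when each $w$ is queried once with probability $x_w$, independently. We claim that $\tilde F(x)\ge G(\nu_x)$. Fix the reports of all owners except $w$, and let $\phi(j)$ be the expected utility with $j$ queries to $w$. Submodularity gives $\phi(j)\le\phi(0)+j(\phi(1)-\phi(0))$. Replacing a Poisson$(x_w)$ count by a Bernoulli$(x_w)$ count thus cannot lower the expectation. Doing so for each owner proves the claim.

The function $F$ is submodular [15, Lemma 3.1]. For a submodular $F$ and a point $x$ of a matroid polytope, pipage rounding returns in polynomial time an independent set $B$ with $\mathbb E[F(B)]\ge\tilde F(x)$ [4].

Finally, by (3.1) each price is the mean of a $[0,1]$-valued variable that we can sample. With $O(k^2\varepsilon^{-2}\log(n^t|V|/\varepsilon))$ samples per price, all estimates are within $\varepsilon/(4k)$ with probability at least $1-\varepsilon/2$. Since $\|\hat\nu\|_1=k$, every objective value then changes by at most $\varepsilon/4$. The total expected loss is at most $\varepsilon$. ∎

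## 4. Optimizing Adaptive Policies

An adaptive policy may change course after every report, so no small sample predicts its behavior. Instead, we keep a reserve of reports from random owners, answer the policy's queries from the reserve, and afterwards replace what it has consumed.

### 4.1. Few Rounds Suffice

The simplest form of this idea reproduces a policy exactly. In a *round*, all queries are chosen before any is answered.

**Proposition 4.1.** *Let $\delta>0$, and allow repeated queries. The queries and answers of any $k$-query policy can be simulated exactly, with every answer taken from a distinct real report, using at most $M/\delta+1$ rounds and $(1+\delta)k$ queries in expectation.*

*Proof.* Let $h=\delta k/M$. In round $j\ge1$, uncover all points below $U_j=\Lambda_{(j-1)h}+\delta k\mu$. The speed limit gives $\Lambda_{jh}\le U_j$, so these points determine the run up to time $jh$, and hence $U_{j+1}$.

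The vector $U_1$ and each increment $U_{j+1}-U_j$ have the form $\nu_x$ for a known $x$. We generate the new points by requesting reports of that intensity and giving each a uniform height in the new strip at its location.

The run ends at time $T=\xi_1+\dots+\xi_k$, which has mean $k$. It uses $\lceil T/h\rceil$ rounds, whose total intensity is at most $\delta k+T$. ∎

### 4.2. One Owner per Round

To plan efficiently, we also need few choices in each round. Fix $0<\eta\le\delta\le1/20$, and let
$$t=\lceil3M\delta^{-2}\ln(1/\eta)\rceil,\qquad L=(1+\delta)k,\qquad h=L/t.$$
A *block policy* for $k$ first requests reports of intensity $3\delta L\mu$ (block 0). In each block $j=1,\dots,t$, it chooses one owner $w$ and requests reports of intensity $(1+\delta)hP_w$. Its number of queries is Poisson with mean
$$(1+4\delta)L\le(1+6\delta)k.\tag{4.1}$$

This is a Markov decision process with $n$ actions and horizon $t$, whose state is the set of locations seen. By backward induction, side information cannot increase its optimal value, provided that each block has the stated law given the information available before it.

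Our analysis needs less than submodularity. For $c\ge1$, call $R$ *$c$-resilient* if every $A\subseteq V$ has weights $q_s\ge0$ with $q(A)\le cR(A)$ such that
$$\mathbb E[R(A')]\ge R(A)-\sum_{s\in A}q_s\Big(\frac1{\theta_s}-1\Big)\tag{4.2}$$
whenever $A'$ keeps each $s\in A$ independently with probability $\theta_s\in(0,1]$. The weights of Section 2.3 show that submodular utilities are 1-resilient.

**Lemma 4.2.** *If $k\ge t$, then some block policy has value at least $(1-2\delta)\mathrm{OPT}(k)$ in each of the following cases:*

*(a) $R$ is submodular and $\eta=\delta$;*

*(b) $R$ is $c$-resilient and $\eta=\delta^2/(cM)$;*

*(c) $R$ is any nondecreasing utility and $\eta=\delta/k$.*

*Proof.* Run an optimal policy as in Lemma 2.1, and let $A$ be the set of its $k$ answers. Afterwards, keep querying a fixed owner, so that $\Lambda_\tau$ is defined for all $\tau$. The event $E=\{\xi_1+\dots+\xi_k\le L\}$ is independent of $A$. The Chernoff bound for exponentials gives
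$$\Pr[E^c]\le e^{-k(\delta-\ln(1+\delta))}\le e^{-\delta^2k/3}\le\delta.$$

*Step 1: the reserve rarely runs low.* Choose independent uniform times $\tau_j\in((j-1)h,jh]$, and let $w_j$ be the owner pending at time $\tau_j$. Define
$$U_j=2\delta L\mu+(1+\delta)h\sum_{i\le j}P_{w_i}.$$
Say that $s$ *fails at* $j$ if $U_j(s)<\Lambda_{jh}(s)+\delta L\mu(s)$. No location fails at $0$. Let $Z$ be the set of locations that fail at some $j\le t$.

Condition on the entire run and fix $s$. The variables $X_i=P_{w_i}(s)/(M\mu(s))$ are independent and lie in $[0,1]$. Their means $p_i$ satisfy $\Lambda_{jh}(s)=hM\mu(s)\sum_{i\le j}p_i$. Failure at $j$ therefore means that
$$D_j:=\sum_{i\le j}\big(p_i-(1+\delta)X_i\big)>\frac{\delta t}M.$$
Let $\lambda=\delta/(1+\delta)\le1-e^{-\delta}$. By convexity,
$$\mathbb E[e^{-\delta X_i}]\le1-(1-e^{-\delta})p_i\le e^{-\lambda p_i}.$$
So $e^{\lambda D_j}$ is a supermartingale, and the maximal inequality yields
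$$\Pr[s\in Z\mid\text{run}]\le e^{-\lambda\delta t/M}\le\eta.\tag{4.3}$$

*Step 2: the owners $w_j$ define a block policy.* Color each point of each $N_s$ red independently with probability $\theta=\delta/M$, and blue otherwise. Assign reports to blocks as follows.

- Block 0 receives the red points below $LM\mu$ and the blue points below $U_0$.
- Block $j\ge1$ receives the blue points between $U_{j-1}$ and $U_j$ at the locations that have not failed at any $i<j$.

Add fresh Poisson reports to raise the intensity of block 0 to $3\delta L\mu$, and that of block $j$ to $(1+\delta)hP_{w_j}$. For block 0 this is possible because $\theta LM=\delta L$.

We must check that $w_j$ is known before block $j$, and that the block then has the correct law. Let $\mathcal F_j$ be generated by:

- the policy's coins, all the times $\tau_i$, and all red points;
- the blue points below $U_j$;
- all points at locations that failed at some $i\le j$;
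- the added reports of blocks $0,\dots,j$.

We claim that $\mathcal F_{j-1}$ determines the run up to time $jh$. By induction, it determines the run up to time $(j-1)h$. At failed locations all points are known. At any other location, the speed limit and $hM\le\delta L$ give
$$\Lambda_{jh}(s)\le\Lambda_{(j-1)h}(s)+\delta L\mu(s)\le U_{j-1}(s),$$
so every point that the level can reach is known. This proves the claim.

Consequently $w_j$, $U_j$ and the failures at $j$ are $\mathcal F_{j-1}$-measurable. Each step thus reveals a region determined by what was revealed before. Given $\mathcal F_{j-1}$, the unrevealed blue points are still independent Poisson processes of rate $1-\theta$, and block $j$ uses only such points. It therefore has the required conditional law. We have constructed a block policy with side information.

*Step 3: its value.* Let $Y$ be the set of locations whose lowest point is red. It contains each location independently with probability $\theta$, and is independent of the run and of $Z$.

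Suppose that $E$ holds and $s\in A$. The lowest point of $N_s$ is then at most $\Lambda_L(s)\le LM\mu(s)$. If that point is red, block 0 collects it. If it is blue and $s\notin Z$, it lies below $U_t(s)$, and some block collects it. So on $E$ the collected set contains
$$A'=(A\setminus Z)\cup(A\cap Y).$$

In each of the three cases, $\mathbb E[R(A')\mid\text{run}]\ge(1-\delta)R(A)$:

- In case (a), this follows from (2.1) and (4.3).
- In case (b), condition also on $Z$. By (4.2), the loss is at most $q(A\cap Z)/\theta$. By (4.3), its mean is at most $\eta cR(A)/\theta=\delta R(A)$.
- In case (c), $A\cap Z$ is empty with conditional probability at least $1-k\eta=1-\delta$.

Since $E$ is independent of $A$, the value is at least $(1-\delta)^2\,\mathrm{OPT}(k)$. ∎

### 4.3. Performance Guarantee

We plan with the sparse sampling method of Kearns, Mansour and Ng [14], in the following finite-horizon form.

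**Lemma 4.3.** *In a Markov decision process with $n$ actions, horizon $t$ and a terminal reward in $[0,1]$, a policy within $\varepsilon$ of optimal can be executed using $(nt/\varepsilon)^{O(t)}$ simulated transitions.*

*Proof.* Estimate an action's value by averaging independent recursive estimates at $\ell$ sampled successor states. Estimate a state's value by the largest estimate among its actions.

Let $e_j$ be the supremum, over states at stage $j$, of the expected largest error among the actions. Each average has variance at most $1/\ell$ and bias at most $e_{j+1}$, where $e_{t+1}=0$. Hence $e_j\le\sqrt{n/\ell}+e_{j+1}\le t\sqrt{n/\ell}$. Choosing the best action under fresh estimates loses at most $2e_j$ at stage $j$. It suffices to take $\ell=\lceil4nt^4/\varepsilon^2\rceil$. ∎

**Theorem 4.4.** *Consider the adaptive problem with repeated queries and exposure $M$, and let $\delta,\varepsilon\in(0,1)$. In each case of the table, there is a randomized policy with the following guarantees.*

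**Accuracy:** *Its expected utility is at least $(1-\delta)\mathrm{OPT}(k)-\varepsilon$.*

**Computation Load:** *It runs in expected time $(nt/\varepsilon)^{O(t)}\,\mathrm{poly}(k,|V|)$.*

| Nondecreasing utility | Number of queries | $t$ |
|---|---|---|
| (a) submodular | at most $k$ | $O(M\delta^{-2}\log(2/\delta))$ |
| (b) $c$-resilient | at most $k$ | $O(Mc^2\delta^{-2}\log(2cM/\delta))$ |
| (c) arbitrary | at most $(1+\delta)k$ in expectation | $O(M\delta^{-2}\log(2k/\delta))$ |

*Proof.* Put $c=1$ in cases (a) and (c). We assume $c\delta\le1/20$ and prove the theorem with $19c\delta$ in place of $\delta$. Rescaling $\delta$ then gives the statement.

Choose $\eta$ and $t$ as in Lemma 4.2. If $k\le2t$, apply Lemma 4.3 directly to the original problem, whose horizon is $k$. So let $k>2t$. Case (c) follows from Lemmas 4.2 and 4.3 and from (4.1).

In cases (a) and (b), we must respect the budget exactly. In (4.2), let one $\theta_s$ tend to 1 while the others equal 1. This gives $R(A)-R(A\setminus\{s\})\le q_s$. Now take an optimal $j$-query policy, and replace a uniformly random one of its queries by a simulated draw. A location is lost only if that query was its sole report, so the expected loss given the run is at most $q(A)/j$. Hence
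$$\mathrm{OPT}(j-1)\ge(1-c/j)\,\mathrm{OPT}(j).\tag{4.4}$$

Let $k_0=\lfloor(1-7\delta)k\rfloor$. Since $\delta k\ge1$, we have $k_0\ge(1-8\delta)k\ge k/2\ge t$. Iterating (4.4) gives $\mathrm{OPT}(k_0)\ge(1-16c\delta)\mathrm{OPT}(k)$. Use Lemmas 4.2 and 4.3 to execute a block policy for $k_0$, and stop it if it reaches $k$ queries.

To bound the loss from stopping, draw all block sizes in advance. Their sum $K$ is Poisson with mean at most $(1+6\delta)k_0\le(1-\delta)k$. Given the sizes, the unstopped policy is an ordinary $K$-query policy, with value at most $\mathrm{OPT}(K)$. Because $c/k\le\delta/2$, inequality (4.4) gives $\mathrm{OPT}(K)\le e^{\delta(K-k)}\mathrm{OPT}(k)$ for $K>k$. The loss is therefore at most $\mathrm{OPT}(k)$ times
$$\mathbb E\big[e^{\delta(K-k)}\big]\le\exp\big(k((1-\delta)e^\delta-1)\big)\le e^{-\delta^2k/2}\le\delta.$$
The remaining value is at least
$$\big((1-2\delta)(1-16c\delta)-\delta\big)\mathrm{OPT}(k)-\varepsilon\;\ge\;(1-19c\delta)\,\mathrm{OPT}(k)-\varepsilon.\qquad∎$$

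## 5. A Matching Lower Bound

Recall that $M\le n$. For fixed $\delta$ and $\varepsilon$, Theorems 3.4 and 4.4(a) both take time $n^{O(M)}\mathrm{poly}(k,|V|)$. A linear exponent is needed for any constant improvement on 1 − 1/e, even if an adaptive policy is compared with the static optimum.

**Theorem 5.1.** *For every $\delta\in(0,1/e)$ there are $b,M_0>0$ with the following property. For every $M\ge M_0$, there are availability models with arbitrarily large $n$, exposure at most $M$, $|V|\le n$, and a cardinality budget $k\le n$. On these models, any randomized algorithm, static or adaptive, that makes at most $k$ queries and obtains expected utility at least*
$$(1-1/e+\delta)F^*-\delta/4$$
*for every nondecreasing submodular $R$ must, in the worst case, evaluate $R$ at least $n^{bM}$ times.*

*Proof.* Let $\alpha=\delta/4$, choose a prime $p\ge2\ln(1/\alpha)/\alpha$, and put $\gamma=\alpha/(4p^2)$. Take $M_0=p$ and $m=\lfloor M/p\rfloor$. Let $d$ be sufficiently large, and write $u=p^d\ge m$.

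*The availability model.* Let $V=[m]\times\mathbb F_p^d$ and $k=mp^{d-2}$. For each $j\in[m]$ and each affine hyperplane $T\subset\mathbb F_p^d$, create $p^{d-2}$ owners whose distribution is uniform on $\{j\}\times T$. By symmetry $\mu$ is uniform, so the exposure is $mp\le M$. There are between $u$ and $2u$ hyperplanes, so $k\le|V|\le n\le u^3$.

*The utilities.* We hide a good solution in the manner of [19, 26]. Choose independent uniform hyperplanes $S_1,\dots,S_m$, and let $S=\bigcup_j\{j\}\times S_j$. For $A\subseteq V$, write $x=|A\cap S|/k$ and $y=|A\setminus S|/k$. Define
$$R_S(A)=\min\{1-\alpha,\;1-\psi(x)e^{-y}\},\qquad R_0(A)=\min\{1-\alpha,\;1-e^{-|A|/k}\},$$
where $\psi(x)=e^{-x}$ for $x\le\alpha$, and $\psi(x)=e^{-\alpha}\max\{0,1-x+\alpha\}$ otherwise.

The function $\psi$ is nonnegative, nonincreasing, convex and at most $e^{-x}$. The increments of $1-\psi(x)e^{-y}$ in either variable are thus nonnegative, and nonincreasing in both variables. Truncation preserves monotonicity and submodularity, so $R_S$ is a valid utility.

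Query the $k$ owners of the hidden hyperplanes. Each report repeats an earlier one with probability at most $1/p\le\alpha$, so $\mathbb E[x]\ge1-\alpha$. Since $R_S(A)\ge x-\alpha$ when $x\le1$, we obtain $F^*\ge1-2\alpha$.

*One evaluation.* Fix $A$. We can have $R_S(A)\ne R_0(A)$ only if $|A|<k\ln(1/\alpha)$ and $x>\alpha$. Assume the first condition, and let $A_j$ be the part of $A$ in the $j$-th copy of $\mathbb F_p^d$.

A point lies in $S_j$ with probability $1/p$. Two distinct points both lie in it with probability $\frac1p\cdot\frac{p^{d-1}-1}{p^d-1}\le p^{-2}$. Thus $|A_j\cap S_j|$ has mean $|A_j|/p$ and variance at most $u$.

Call $j$ *bad* if this count exceeds its mean by more than $\gamma u$. The indices are bad independently, each with probability at most $1/(\gamma^2u)$. If fewer than $\gamma m$ are bad, then
$$|A\cap S|\le|A|/p+2\gamma mu\le\alpha k.$$
For large $d$, it follows that
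$$\Pr_S[R_S(A)\ne R_0(A)]\le2^m(\gamma^2u)^{-\gamma m}\le u^{-\gamma m/2}\le n^{-\gamma M/(12p)}=:\zeta.$$

*The algorithm.* Suppose that it makes at most $Q$ evaluations, and run it with the oracle $R_0$. The evaluated sets and the final set of reported locations are independent of $S$. With probability at least $1-(Q+1)\zeta$, the function $R_S$ agrees with $R_0$ on all of them. The run with $R_S$ is then identical, and its utility is at most $1-1/e$.

The assumed guarantee is at least
$$(1-1/e+\delta)(1-2\alpha)-\delta/4\ge1-1/e+\delta/4.$$
Hence $(Q+1)\zeta\ge\delta/4$. For large $n$, this gives the claim with $b=\gamma/(24p)$. ∎

## 6. Case Study: Traffic Monitoring

### 6.1. Phenomenon and Demand

In [15], road speeds $X_s$ are jointly Gaussian with covariance $\Sigma$, and segment $v$ has mean demand $\lambda_v\ge0$. The utility is the demand-weighted variance reduction
$$R(A)=\sum_v\lambda_v\Sigma_{vA}\Sigma_{AA}^{-1}\Sigma_{Av},$$
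with the demands scaled so that $R(V)=1$. This function need not be submodular [18], and [15] assumes suppressor-freeness to make it so. Resilience needs no such condition.

**Lemma 6.1.** *If the correlation matrix of the speeds has smallest eigenvalue $\sigma>0$, then $R$ is $(1/\sigma)$-resilient.*

*Proof.* Center the speeds and fix $A$. Let $\beta^v=\Sigma_{AA}^{-1}\Sigma_{Av}$, and put $q_s=\sum_v\lambda_v(\beta^v_s)^2\Sigma_{ss}$. Then
$$R(A)=\sum_v\lambda_v(\beta^v)^\top\Sigma_{AA}\beta^v\ge\sigma\,q(A).$$

Given the thinned set $A'$, predict $X_v$ by $\sum_{s\in A'}\beta_s^vX_s/\theta_s$, using the reweighting of Horvitz and Thompson [12]. The residual of the regression on $X_A$ is orthogonal to $X_A$, so
$$\mathrm{Var}(X_v\mid X_{A'})\le\mathrm{Var}(X_v\mid X_A)+z^\top\Sigma_{AA}z,\qquad z_s=\beta_s^v\Big(\frac{\mathbf 1\{s\in A'\}}{\theta_s}-1\Big).$$
The $z_s$ are independent, with mean zero and variance $(\beta_s^v)^2(1/\theta_s-1)$. Taking expectations and summing with weights $\lambda_v$ gives (4.2). ∎

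Theorem 4.4(b) now applies.

**Corollary 6.2.** *Fix $M$, $\sigma>0$ and $\delta>0$, and allow repeated queries. For every demand, every kernel whose correlation matrix has eigenvalues at least $\sigma$, and every availability model of exposure at most $M$, a $k$-query policy of value at least $(1-\delta)\mathrm{OPT}(k)-\varepsilon$ can be executed in expected time polynomial in $n,k,|V|$ and $1/\varepsilon$.*

For comparison, the spectral guarantee of Das and Kempe [6] for greedy selection without noise is $1-e^{-\sigma}$. When $\sigma$ is very small, Theorem 4.4(c) removes all dependence on it, at the price of quasi-polynomial time and a slightly larger expected budget.

### 6.2. Availability and Privacy

**Spatial obfuscation:** Suppose that each region contains a $1/M$ fraction of the segments, and that every segment lies in equally many regions. If a query returns a uniform segment of its region, the exposure is $M$. The regions may be arbitrarily numerous, irregular and overlapping, and both schemes apply.

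**Sparse querying:** Suppose that no driver is more than $M$ times as likely as the average driver to be on any segment. Theorem 3.4 then selects a near-optimal set of drivers for any submodular utility, and queries each of them only once.

## 7. Discussion

**Limitations:** The exponents are large, and we report no experiments. Exposure describes a single report, so it does not certify the privacy of a whole sequence of queries. Block policies query one observation many times, which suits regions better than individual drivers. We do not treat correlated reports, or adaptive policies with per-owner limits. The lower bound settles the dependence on $M$ for submodular utilities, but not the dependence on $\delta$.

**Related work:** For general independent availability and submodular utilities, the best known ratio against adaptive policies is 1 − 1/e [2, 10]. Esfandiari, Karbasi and Mirrokni [7] approach that ratio in polylogarithmically many rounds. Later work on community sensing studies incentives [24] and limits on the probability of being selected [23]. Differentially private submodular maximization [11] protects the data defining the utility, and bounds the resulting loss in accuracy. Here, privacy is a property of the instance, and it improves the approximation ratio.

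Other routes past 1 − 1/e restrict the curvature of the utility [25] or randomize the budget [21]. Approximation schemes are known for particular stochastic objectives, such as dynamic programs with a small value space [9] and sums of the largest outcomes [17]. Our submodular schemes restrict only the availability distributions.

The closest work in technique is the mixture selection framework of Cheng et al. [5], which builds on [16]. It enumerates sparse mixtures to optimize Lipschitz, noise-stable functions over a simplex, and (2.1) is a multiplicative form of their stability condition. That framework returns a mixture supported on few options. It does not select distinct owners or compete with adaptive policies, which is the purpose of Lemmas 3.3 and 4.2.

Guessing a sample and then solving a linear program goes back to approximation schemes for dense problems [1]. Feeding a sequential algorithm from stored samples appears in work on delayed bandit feedback [13], with a separate queue for each arm. Soft local times [20] allow all owners to share one reserve, whose size is governed by $M$ instead of $n$.

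## 8. Conclusions

We asked whether noise that hides sensor owners also makes them easier to select. For independent reports and nondecreasing submodular utilities, it does. Bounded exposure yields approximation schemes for static selection and, when queries may be repeated, for adaptive selection. At fixed accuracy, and with $k$ and $|V|$ polynomial in $n$, the worst-case number of utility evaluations needed to pass 1 − 1/e is $n^{\Theta(M)}$ for every sufficiently large constant $M$.

## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[2] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

[3] R. Aumann and L. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

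[5] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng. Mixture selection, mechanism design, and signaling. In *FOCS*, 2015.

[6] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[7] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.

[8] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[9] H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.

[10] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[11] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

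[12] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[13] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[14] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[15] A. Krause, E. Horvitz, A. Kansal, and F. Zhao. Toward community sensing. In *IPSN*, 2008.

[16] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.

[17] Y. Liu. A PTAS for non-adaptive stochastic top-k sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[18] S. Mahalanabis and D. Štefankovič. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

[19] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

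[20] S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*, 2015.

[21] A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. In *ITCS*, 2022.

[22] S. Saeidian, G. Cervia, T. Oechtering, and M. Skoglund. Pointwise maximal leakage. *IEEE Trans. Inf. Theory*, 2023.

[23] A. Singla, E. Horvitz, E. Kamar, and R. White. Stochastic privacy. In *AAAI*, 2014.

[24] A. Singla and A. Krause. Incentives for privacy tradeoff in community sensing. In *HCOMP*, 2013.

[25] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[26] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
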